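\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\newcommand{\CV}{\mathbf{CVaR}_\alpha}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\MC}{\textsc{Min-CVaR}_\alpha}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Conditional value at risk of the flow time on a single machine:\\ ratios below 2 at every fixed risk level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with minimizing the conditional value at risk, at a fixed level $\alpha\in(0,1)$, of the total weighted flow time on a single machine. The weights are deterministic, and the processing times are given by a list of scenarios with known probabilities. If the deterministic problem is polynomially solvable for the given class of precedence constraints, the best known approximation ratio is $\min\{\frac{1}{1-\alpha},2\}$. Under the same assumption we obtain $\min\{\frac{1-\alpha^2/4}{1-\alpha},\,2-(1-\alpha)^2\}$, which is smaller for every~$\alpha$. Without precedence constraints we also obtain $2-\frac35(1-\alpha)$ and, for unit weights, $1+\alpha$. Unless P${}={}$NP, the last ratio is asymptotically optimal both for $\alpha\to0$ and for $\alpha\to1$.
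\end{abstract}

\section{Introduction}

A schedule often has to be fixed before the processing times of the jobs are known. If the possible realizations, called \emph{scenarios}, have known probabilities, a risk averse decision maker can evaluate a schedule by the \emph{conditional value at risk} (CVaR) of its cost~\cite{RU00}. This is the mean cost over the worst $1-\alpha$ fraction of the outcomes. It equals the expectation for $\alpha=0$ and tends to the maximum as $\alpha\to1$. Exact methods for scheduling with this criterion were developed in~\cite{SSL14}.

The approximability of such problems was investigated by Kasperski and Zieli\'nski~\cite{KZ17}. For the total weighted flow time they gave a 2-approximation algorithm, which orders the jobs by their completion times in a linear relaxation. The same ratio had been obtained for the minmax criterion in~\cite{MNO13}. When the deterministic problem is polynomially solvable, one can also minimize the expected cost, and the better of the two schedules has ratio $\min\{\frac1{1-\alpha},2\}$ \cite[Theorems~12 and~13]{KZ17}. We are not aware of any later improvement. In particular, no ratio below~2 seems to have been known for any $\alpha\geq\frac12$, even with unit weights and no precedence constraints.

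We improve the bound $\min\{\frac1{1-\alpha},2\}$ for every $\alpha\in(0,1)$, without any additional assumption. The result covers, for example, series-parallel~\cite{L78} and two-dimensional~\cite{AM09} precedence constraints. Stronger bounds hold when there are no precedence constraints, and if moreover all weights are~1, the ratio is $1+\alpha$. All our algorithms are deterministic, and the number of scenarios is a part of the input. The main idea is to use scaled fractional completion times as \emph{due dates}. The risk of a schedule is then bounded in terms of a single deterministic weighted tardiness. We do not improve the ratio~2 for arbitrary precedence constraints. With one scenario that case is the deterministic problem, for which 2 is optimal under a variant of the unique games conjecture~\cite{BK09}.

Section~\ref{sform} defines the problem and lists the results. Section~\ref{sgen} gives the reduction to weighted tardiness. Lower bounds are proved in Section~\ref{sneg}. The algorithms, which do not depend on them, are presented in Section~\ref{spos}.

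\section{Problem formulation}\label{sform}

Let $J=[n]=\{1,\dots,n\}$ be a partially ordered set of jobs and let $\Pi$ be the set of its linear extensions, called \emph{schedules}. A finite scenario set $\mathcal U$ is listed explicitly, together with the probabilities $\Pr[\xi]$, $\xi\in\mathcal U$. Each job has a deterministic weight and, under each scenario, a processing time. All data are nonnegative rationals. The total weighted flow time of $\pi\in\Pi$ is a random variable $\F(\pi)$. For a fixed rational $\alpha\in(0,1)$, the problem $\MC~1|prec|\sum w_jC_j$ asks for a schedule minimizing $\CV[\F(\pi)]$, where
\[
\CV[\mathrm Y]=\min_{\gamma\in\mathbb R}\Big\{\gamma+\frac1{1-\alpha}\E[\mathrm Y-\gamma]^+\Big\},\qquad [t]^+=\max\{t,0\}.
\]
The optimal value is denoted by $OPT$. The functional $\CV$ is monotone, subadditive and positively homogeneous~\cite{P00}. For $\mathrm Y\geq0$ it satisfies (see \cite[Lemma~1]{KZ17})
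\begin{equation}\label{ecv}
\E[\mathrm Y]\leq\CV[\mathrm Y]\leq\frac{\E[\mathrm Y]}{1-\alpha}.
\end{equation}
As in~\cite{KZ17}, $prec^*$ stands for any class of precedence constraints on which the deterministic problem is polynomially solvable (for arbitrary processing times and weights). Table~\ref{tab} compares the known and the new ratios.

\begin{table}[ht]
\centering\small
\caption{Approximation ratios for $\MC~\mathcal P$, rounded up.}\label{tab}
\begin{tabular}{ll|lllll}
$\mathcal P$ & & $\alpha=0.1$ & $0.25$ & $0.5$ & $0.75$ & $0.9$\\\hline
all three problems below & \cite{KZ17} & 1.112 & 1.334 & 2 & 2 & 2\\\hline
$1|prec^*|\sum w_jC_j$ & Theorem~\ref{tprec} & 1.109 & 1.313 & 1.651 & 1.938 & 1.99\\
$1||\sum w_jC_j$ & Theorems~\ref{tprec}, \ref{tw} & 1.109 & 1.313 & 1.588 & 1.807 & 1.926\\
$1||\sum C_j$ & Theorem~\ref{tunit} & 1.1 & 1.25 & 1.5 & 1.75 & 1.9\\\hline
\end{tabular}
\end{table}

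Exchanging the weights with the processing times, and reversing both the precedence constraints and the schedule, preserves the cost under every scenario~\cite{MNO13,KZ17}. It also preserves polynomial solvability of the deterministic problem. \emph{In all proofs we work with the exchanged instance.} So the processing times $p_j$ and the completion times $C_j(\pi)$ are deterministic, the weights $w_j(\xi)$ are uncertain, and $\F(\pi)$ takes the value $\sum_jw_j(\xi)C_j(\pi)$ under~$\xi$. The problem $1||\sum C_j$ corresponds to $p_j=1$ for all~$j$. We write $\bar w_j=\sum_\xi\Pr[\xi]w_j(\xi)$, and $a(S)=\sum_{j\in S}a_j$ for a vector~$a$ and $S\subseteq J$.

In the algorithms we may assume that all $p_j$ and $\bar w_j$ are positive. Indeed, replacing the zeros in the data by a small $\eta>0$ increases every cost by at most some $\Delta=O(\eta)$. A $\rho$-approximate schedule for the new data has original value at most $\rho(OPT+\Delta)$. For each of our ratios a fixed power of $\rho$ is rational, and the original values of all schedules have a common denominator of polynomial bit length. Hence, for a suitable $\eta$ of polynomial bit length, this value is at most $\rho\, OPT$.

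\section{Some general properties}\label{sgen}

Let $Q$ be the convex hull of the vectors $(C_j(\pi))_{j\in J}$, $\pi\in\Pi$. Every $x\in Q$ satisfies $x_j\geq p_j$ and the inequalities~\cite{Q93}
\begin{equation}\label{eq}
\sum_{j\in S}p_j\Big(x_j-\frac{p_j}2\Big)\geq\frac{p(S)^2}2\qquad(S\subseteq J),
\end{equation}
with equality for $S=J$. Let $\mathrm Y(x)$ be the random variable equal to $\sum_jw_j(\xi)x_j$ under~$\xi$. We use the relaxation
\begin{equation}\label{erel}
z^*=\min_{x\in Q}\CV[\mathrm Y(x)]\leq OPT.
\end{equation}
For $prec^*$ it is polynomially solvable. Namely, $\sum_jp_jx_j$ is constant on~$Q$, so any linear objective can be made positive by adding a multiple of~$p$, and then minimized over $Q$ by the deterministic algorithm. By the equivalence of optimization and separation~\cite{GLS88}, we can separate over~$Q$. We can thus solve~(\ref{erel}), which is a linear program with $x\in Q$ and $O(|\mathcal U|)$ further variables and constraints. From now on $x$ is an optimal solution to~(\ref{erel}).

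\begin{lem}\label{ltard}
Let $\lambda,\mu\geq0$. If $\sum_j\bar w_j[C_j(\pi)-\lambda x_j]^+\leq\mu\sum_j\bar w_jx_j$, then
\[
\CV[\F(\pi)]\leq\Big(\lambda+\frac{\mu}{1-\alpha}\Big)z^*.
\]
\end{lem}
\begin{proof}
Let $\mathrm Z\geq 0$ take the value $\sum_jw_j(\xi)[C_j(\pi)-\lambda x_j]^+$ under~$\xi$. Then $\F(\pi)\leq\lambda\mathrm Y(x)+\mathrm Z$ under every scenario. By the assumption and~(\ref{ecv}), $\E[\mathrm Z]\leq\mu\E[\mathrm Y(x)]\leq\mu z^*$. Therefore
\[
\CV[\F(\pi)]\leq\lambda z^*+\CV[\mathrm Z]\leq\lambda z^*+\frac{\mu z^*}{1-\alpha}.\qedhere
\]
\end{proof}

\begin{lem}\label{lmom}
Let $m\geq1$ and $\kappa>0$. If $\sum_j\bar w_jC_j(\pi)^m/x_j^{m-1}\leq\kappa\sum_j\bar w_jx_j$, then
\[
\CV[\F(\pi)]\leq\Big(\frac{\kappa}{1-\alpha}\Big)^{1/m}z^*.
\]
\end{lem}
\begin{proof}
Put $\rho=(\kappa/(1-\alpha))^{1/m}$ and $\lambda=(1-\frac1m)\rho$. The line $t-\lambda$ is tangent at $t=\rho$ to the convex function $t^m/(m\rho^{m-1})$. So $[t-\lambda]^+\leq t^m/(m\rho^{m-1})$ for $t\geq0$. Substituting $t=C_j(\pi)/x_j$, we see that Lemma~\ref{ltard} applies with $\mu=\kappa/(m\rho^{m-1})=(1-\alpha)\rho/m$. Finally, $\lambda+\mu/(1-\alpha)=\rho$.
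\end{proof}

\section{Negative complexity results}\label{sneg}

The problem $\MC~1||\sum C_j$ is strongly NP-hard~\cite{KZ17}, and its minmax version is hard to approximate within $\frac65-\epsilon$~\cite{MNO13}. We show that the ratio $1+\alpha$ of Theorem~\ref{tunit} is asymptotically optimal at both ends of the range of~$\alpha$. The reduction starts from nearly balanced hypergraph colorings. Such colorings were used for scenario problems on parallel machines in~\cite{F17,B25}.

We need the following case of the main theorem of Guruswami and Lee~\cite{GL18}. For every integer $k\geq2$ there is $\delta>0$ such that, given a $k^2$-uniform hypergraph on $N$ vertices with a probability distribution on its edges, it is NP-hard to distinguish between two cases:
\begin{itemize}
\item[(yes)] the vertices can be colored with $k$ colors so that each edge contains at least $k-1$ vertices of each color;
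\item[(no)] every set of at least $N/k$ vertices contains edges of total probability at least~$\delta$.
\end{itemize}

\begin{thm}\label{thard}
Assume that $\mathrm P\neq\mathrm{NP}$. For each $\epsilon\in(0,1)$ there is $\alpha_0>0$ such that $\MC~1||\sum C_j$ is not approximable
\begin{enumerate}
\item within $2-\epsilon$, for any fixed $\alpha\in[1-\alpha_0,1)$;
\item within $1+(1-\epsilon)\alpha$, for any fixed $\alpha\in(0,\alpha_0]$.
\end{enumerate}
\end{thm}
\begin{proof}
Fix $k\geq7/\epsilon$ and let $\alpha_0=\delta/k^2$. Take $k$ disjoint copies of the hypergraph and divide the edge probabilities by~$k$. The $n=kN$ vertices become unit time jobs. Each edge becomes a scenario, under which its jobs have weight $1/k^2$ and the other jobs have weight~0. The cost under this scenario is the average position of the jobs of the edge.

In the yes case, shift the colors cyclically from one copy to the next, so that each color class has $N$ jobs. Let $\pi^*$ process the classes one after another. In each edge, a fraction $1-\frac1k$ of the jobs is split evenly among the colors, and the average position of these jobs is between $(1-\frac1k)\frac n2$ and $(1+\frac1k)\frac n2$. Thus, under every scenario,
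\begin{equation}\label{eyes}
\Big(\frac12-\frac1k\Big)n\leq\F(\pi^*)\leq\Big(\frac12+\frac1k\Big)n.
\end{equation}
In the no case, any set of $N$ jobs has at least $N/k$ jobs in some copy, so it contains edges of total probability at least $\delta/k$. Applying this to the last $N$ jobs of a schedule, we get $OPT\geq(1-\frac1k)n$ for $\alpha\geq1-\alpha_0$. Since $(1-\frac1k)/(\frac12+\frac1k)>2-\frac6k$, assertion~1 follows.

For assertion~2 we modify the scenarios. Call job $j$ \emph{heavy} if $\bar w_j>1/N$. There are fewer than $N$ heavy jobs, because $\bar w(J)=1$. Delete the edges containing a heavy job and divide the probabilities of the other edges by~$k$ once more. Let $a_j$ be their contribution to the expected weight of~$j$. Then $a_j\leq1/n$, and their total probability is $q=a(J)\leq1/k$. Add one scenario with probability $1-q$ and weights $(\frac1n-a_j)/(1-q)$. Now all expected weights equal $1/n$. Hence, for every schedule~$\pi$,
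\[
(1-\alpha)\CV[\F(\pi)]=\frac{n+1}2-\alpha L(\pi),
\]
where $L(\pi)$ is the mean cost over the best $\alpha$ fraction of the outcomes.

In the yes case the new scenario gives total weight $1/k$ to each color class, as all copies are treated alike. So the lower bound in~(\ref{eyes}) still holds, and $L(\pi^*)\geq(\frac12-\frac1k)n$. In the no case, the first $2N$ jobs of any $\pi$ include $N$ jobs that are not heavy. Thus $\F(\pi)\leq2n/k$ with probability at least~$\alpha_0$, and $L(\pi)\leq2n/k$ for $\alpha\leq\alpha_0$. The ratio between the resulting bounds on $OPT$ is at least $1+\alpha(1-\frac6k)\frac n{n+1}>1+\alpha(1-\frac7k)$.
\end{proof}

\section{Positive complexity results}\label{spos}

\subsection{Polynomially solvable precedence constraints}

For an integer $m\geq1$, let $\pi_m$ be an optimal schedule for the deterministic problem with the weights $\bar w_j/x_j^{m-1}$. For $prec^*$ and fixed $m$ it can be found in polynomial time. The schedule $\pi_1$ minimizes the expected cost, while large $m$ favors the order of increasing~$x_j$. So this family interpolates between the two algorithms of~\cite{KZ17}.

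We first describe the structure of a schedule $\pi$ that is optimal for some positive weights~$v_j$. Take the least concave majorant of the points $(p(H),v(H))$, where $H$ ranges over the initial segments of~$\pi$. Its linear pieces have slopes $r_1>\dots>r_k>0$, and they split $\pi$ into consecutive blocks $J_1,\dots,J_k$. Put $u_j=v_j/r_i$ for $j\in J_i$, and $S_i=J_1\cup\dots\cup J_i$. Then $u(J_i)=p(J_i)$, and $u(H)\leq p(H)$ for each initial segment $H$ of a block. In consequence,
\begin{equation}\label{ecdf}
u(S_i)=p(S_i),\qquad u(\{j:C_j(\pi)\leq t\})\leq t\quad(t\geq0).
\end{equation}
With $r_{k+1}=0$ we have, for arbitrary numbers $e_j$,
\begin{equation}\label{elayer}
\sum_{j\in J}v_je_j=\sum_{i=1}^k(r_i-r_{i+1})\sum_{j\in S_i}u_je_j.
\end{equation}
The next lemma follows from Sidney's decomposition theory~\cite{S75}. We include a proof for completeness.

\begin{lem}\label{lsid}
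For each $S\in\{S_1,\dots,S_k\}$ we have $\sum_{j\in S}u_jC_j(\pi)\leq\sum_{j\in S}u_j\min\{x_j,p(S)\}$.
\end{lem}
\begin{proof}
All costs in this proof are taken with the weights~$u$. A feasible reordering of one block keeps $\pi$ feasible, so $\pi$ orders each block optimally.

Call $I\subseteq J_i$ an \emph{ideal} if it is closed under taking predecessors in~$J_i$. We claim that $u(I)\leq p(I)$ for all ideals. Let $g=u-p$ and let $I$ be an inclusion-minimal ideal maximizing $g(I)$. Let $H_j$ be the initial segment of $J_i$ ending with~$j$. Since $I\cup H_j$ and $I\cap H_j$ are ideals, we have $g(H_j\setminus I)\leq0$, and $g(I\setminus H_j)>0$ unless $I\subseteq H_j$. Move $I$ to the front of the block, keeping the orders inside $I$ and $J_i\setminus I$. This is feasible and changes the cost by
\[
\sum_{\substack{j\in J_i\setminus I,\ l\in I\\ j\text{ before }l}}(g_jp_l-g_lp_j)=\sum_{l\in I}p_l\,g(H_l\setminus I)-\sum_{j\in J_i\setminus I}p_j\,g(I\setminus H_j).
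\]
The change is negative unless $I$ is an initial segment. So $I$ is one, and $g(I)\leq0$, as claimed.

The cost of a feasible order $\sigma$ of $S$ equals $\sum_{j\in S}p_j\,u(\{l\in S: l=j\text{ or }l\text{ follows }j\})$. The jobs of a block that follow $j$ form the complement of an ideal, so their weight is at least their processing time. Using this for the blocks not containing~$j$, we get
\[
\mathrm{cost}(\sigma)\geq\sum_i\mathrm{cost}(\sigma|_{J_i})+\sum_{i<l}p(J_i)p(J_l),
\]
where the sums run over the blocks in~$S$. Equality holds for $\pi|_S$, which is therefore an optimal order of~$S$. The restriction of any $\pi'\in\Pi$ to $S$ completes $j\in S$ by time $\min\{C_j(\pi'),p(S)\}$. This proves the lemma with $C_j(\pi')$ in place of~$x_j$. Since the right-hand side is concave in~$x$, the inequality holds on all of~$Q$.
\end{proof}

\begin{lem}\label{lone}
$\CV[\F(\pi_1)]\leq\frac{1-\alpha^2/4}{1-\alpha}\,z^*$.
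\end{lem}
\begin{proof}
Here $v=\bar w$. Let $\lambda=\alpha/2$ and $C_j=C_j(\pi_1)$. Fix $S=S_i$, and put $P=p(S)$, $y_j=\min\{x_j,P\}$ and $X=\sum_{j\in S}u_jy_j$. Lemma~\ref{lsid} and~(\ref{ecdf}) give $X\geq\sum_{j\in S}u_jC_j\geq P^2/2$. Again by~(\ref{ecdf}),
\[
\sum_{j\in S}u_j[\lambda y_j-C_j]^+\leq\sum_{j\in S}u_j[\lambda P-C_j]^+\leq\int_0^{\lambda P}t\,dt\leq\lambda^2X.
\]
As $[C_j-\lambda x_j]^+\leq C_j-\lambda y_j+[\lambda y_j-C_j]^+$, we obtain
\[
\sum_{j\in S}u_j[C_j-\lambda x_j]^+\leq(1-\lambda+\lambda^2)X\leq(1-\lambda+\lambda^2)\sum_{j\in S}u_jx_j.
\]
By~(\ref{elayer}), Lemma~\ref{ltard} applies with $\mu=1-\lambda+\lambda^2$, and $\lambda+\frac\mu{1-\alpha}=\frac{1-\alpha^2/4}{1-\alpha}$.
\end{proof}

\begin{lem}\label{lm}
For each $m\geq1$ we have $\CV[\F(\pi_m)]\leq\big(\frac{B_m}{1-\alpha}\big)^{1/m}z^*$, where
\[
B_m=\max_{0\leq b\leq1}\Big(\frac2{1+b^2}\Big)^m\Big(b+\frac{(1-b)^{m+1}}{m+1}\Big).
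\]
\end{lem}
\begin{proof}
Now $v_j=\bar w_j/x_j^{m-1}$. Fix $S=S_i$ and $P=p(S)$. Choose $j\in S$ with probability $u_j/P$, and let $Z=C_j(\pi_m)/P\in[0,1]$. By~(\ref{ecdf}), $\Pr[Z>t]\geq1-t$. Hence $\E[Z]=(1+b^2)/2$ for some $b\in[0,1]$.

The function $\varphi(t)=\Pr[Z>t]-\max\{1-t,b\}$ has integral~0 over $[0,1]$. It is nonnegative on $[0,1-b]$ and nonincreasing on $[1-b,1]$. So it is nonnegative before some point $t_0$ and nonpositive after it, which yields
\[
\int_0^1t^{m-1}\varphi(t)\,dt=\int_0^1(t^{m-1}-t_0^{m-1})\varphi(t)\,dt\leq0.
\]
It follows that
\[
\E[Z^m]\leq\int_0^1mt^{m-1}\max\{1-t,b\}\,dt=b+\frac{(1-b)^{m+1}}{m+1}\leq B_m(\E[Z])^m.
\]
Lemma~\ref{lsid} and Jensen's inequality now give
\[
\sum_{j\in S}\frac{u_j}PC_j(\pi_m)^m\leq B_m\Big(\sum_{j\in S}\frac{u_j}Px_j\Big)^m\leq B_m\sum_{j\in S}\frac{u_j}Px_j^m.
\]
By~(\ref{elayer}), $\sum_jv_jC_j(\pi_m)^m\leq B_m\sum_jv_jx_j^m$. This is the assumption of Lemma~\ref{lmom} with $\kappa=B_m$.
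\end{proof}

\begin{thm}\label{tprec}
For each fixed $\alpha\in(0,1)$, $\MC~1|prec^*|\sum w_jC_j$ is approximable within
\[
\min\Big\{\frac{1-\alpha^2/4}{1-\alpha},\ \Big(\frac9{4(1-\alpha)}\Big)^{1/3},\ 2-(1-\alpha)^2\Big\}<\min\Big\{\frac1{1-\alpha},2\Big\}.
\]
\end{thm}
\begin{proof}
The first ratio is given by Lemma~\ref{lone}. For the second one we check that $B_3\leq\frac94$. We have
\[
9(1+b^2)^3-32b-8(1-b)^4=(1+44b^3-23b^2)+2b^2(3b-1)^2+b^4+9b^6.
\]
This is nonnegative for $b\geq0$, because $1+22b^3+22b^3\geq3\cdot484^{1/3}b^2\geq23b^2$ by the AM--GM inequality.

It remains to obtain the ratio $2-s$, where $s=(1-\alpha)^2$. The first ratio is at most $2-s$ whenever $1-\frac{11}4\alpha+\alpha^2\geq0$, which holds for $\alpha\leq0.42$. For $0.42\leq\alpha\leq0.5$, the second ratio is at most $4.5^{1/3}<1.66<2-s$.

Let $\alpha\geq0.5$. Put $m=\lfloor1/s\rfloor-1\geq3$ and $c=\frac1{m+1}$, so that $\frac1{m+2}<s\leq c$. For $b\in[0,1]$ and $t=b/c$,
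\[
\big(b+c(1-b)^{m+1}\big)^2\leq(b+ce^{-t})^2=b^2+c^2(2te^{-t}+e^{-2t})\leq b^2+c^2,
\]
where the last step is the inequality $t\leq\sinh t$. Using $y^{1/(2m)}\leq1+\frac{y-1}{2m}$ for $y=(b^2+c^2)/s$, we get
\[
\Big(\frac{B_m}{1-\alpha}\Big)^{1/m}\leq\max_{0\leq b\leq1}\frac{2m-1+(c^2+b^2)/s}{m(1+b^2)}\leq\max\Big\{2-\frac{1-c^2/s}m,\ \frac1{ms}\Big\}.
\]
The first term is at most $2-s$ if $ms+c^2/s\leq1$. The left-hand side of this condition is convex in $s$ and equals~1 at $s=c/m$ and at $s=c$, and our $s$ lies between these two values. The second term is at most $2-s$ because $ms(2-s)\geq m(2m+3)/(m+2)^2\geq1$ for $m\geq3$. By Lemma~\ref{lm}, the schedule $\pi_m$ has ratio at most $2-s$.
\end{proof}

\subsection{The total weighted flow time without precedence constraints}

The parameter $b$ in Lemma~\ref{lm} corresponds to one long job processed after many short ones. Similar instances govern the performance of Smith's rule for nonlinear costs~\cite{HJ15}, where the comparison is with an optimal schedule rather than with a point of~$Q$. Without precedence constraints we can remove the effect of the long job by working with the midpoints of the jobs.

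\begin{thm}\label{tw}
For each fixed $\alpha\in(0,1)$ and each fixed integer $m\geq1$, $\MC~1||\sum w_jC_j$ is approximable within $2\big((m+1)(1-\alpha)\big)^{-1/m}$. In particular, it is approximable within $2-\frac35(1-\alpha)$.
\end{thm}
\begin{proof}
Let $M_j=x_j-p_j/2>0$, $v_j=\bar w_j/M_j^{m-1}$ and $\kappa=2^m/(m+1)\geq1$. Order the jobs by nonincreasing $v_j/p_j$, and let $C_j$ be the resulting completion times. Let $S$ be an initial segment of this schedule and $P=p(S)$. Then
\[
\sum_{j\in S}p_j\Big(C_j-\frac{p_j}2\Big)^m\leq\int_0^Pt^m\,dt=\kappa P\Big(\frac P2\Big)^m\leq\kappa\sum_{j\in S}p_jM_j^m.
\]
Both inequalities use the convexity of $t^m$, and the second also uses~(\ref{eq}). The vector $v$ is a nonnegative combination of the restrictions of $p$ to the initial segments. Hence $\sum_jv_j(C_j-p_j/2)^m\leq\kappa\sum_j\bar w_jM_j$.

The ratio $C_j/x_j$ is a convex combination of $(C_j-p_j/2)/M_j$ and~1, with coefficients $M_j/x_j$ and $p_j/(2x_j)$. By convexity,
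\[
\sum_j\bar w_j\frac{C_j^m}{x_j^{m-1}}\leq\sum_j\bar w_j\Big(\frac{(C_j-p_j/2)^m}{M_j^{m-1}}+\frac{p_j}2\Big)\leq\sum_j\bar w_j\Big(\kappa M_j+\frac{p_j}2\Big)\leq\kappa\sum_j\bar w_jx_j.
\]
Lemma~\ref{lmom} gives the first assertion. For $m=\lceil e/(1-\alpha)\rceil-1$ the ratio is at most $2e^{-1/m}\leq2e^{-(1-\alpha)/e}$. This convex function of $\alpha$ does not exceed $2-\frac35(1-\alpha)$ at $\alpha=0$ and $\alpha=1$, and hence on the whole interval.
\end{proof}

\subsection{The total flow time}

We now have $p_j=1$ for all $j$ and no precedence constraints, so the completion time of a job is its position. We will construct a fractional assignment of jobs to positions in which the position of job $j$ is no more risky than a uniform random variable on $[0,2x_j]$. Call a probability distribution $(q_t)$ on the positive integers \emph{admissible} if its support has a largest element $b$ and $q_1\leq\dots\leq q_{b-1}$.

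\begin{lem}\label{ladm}
If $X$ has an admissible distribution with mean $y$, then $\E[X-2\alpha y]^+\leq(1-\alpha)^2y$.
\end{lem}
\begin{proof}
By monotonicity, $\sum_{t<b}tq_t\geq(1-q_b)b/2$, and so $2y-b\geq bq_b>0$. Let $h=\min\{\frac12,2y-b\}$. Spread the mass $q_t$ uniformly over $[t-\frac12,t+\frac12)$ for $t<b$, and the mass $q_b$ uniformly over $[b-h,b+h)$. We get a density $g$ on $[0,2y]$ with mean~$y$. For the convex function $f(t)=[t-2\alpha y]^+$, Jensen's inequality gives $\E[f(X)]\leq\int fg$.

The set $I=\{t:g(t)>\frac1{2y}\}$ is an interval. For $h=\frac12$ this holds because $g$ is unimodal. For $h<\frac12$, the density is nondecreasing before $b-\frac12$, and from this point on it is at most $\frac{q_b}{2h}\leq\frac1{2b}\leq\frac1{2y}$.

We finish with the cut argument of Karlin and Novikoff~\cite{KN63}. If $I$ is empty, then $g$ is the uniform density. Otherwise, let $\ell$ be the affine function that agrees with $f$ at the endpoints of~$I$. Then $f\leq\ell$ on $I$ and $f\geq\ell$ outside~$I$, so $(f-\ell)(g-\frac1{2y})\leq0$ on $[0,2y]$. Both densities have mean~$y$, so $\ell$ has the same integral against them. In either case
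\[
\int fg\leq\frac1{2y}\int_0^{2y}f(t)\,dt=(1-\alpha)^2y.\qedhere
\]
\end{proof}

\begin{lem}\label{lmat}
There is a doubly stochastic $n\times n$ matrix $(q_{jt})$ whose $j$th row is an admissible distribution with mean $x_j$, for each $j\in J$.
\end{lem}
\begin{proof}
Number the jobs so that $x_1\leq\dots\leq x_n$. By~(\ref{eq}),
\begin{equation}\label{eperm}
x_1+\dots+x_j\geq j(j+1)/2\qquad(j\in[n]),
\end{equation}
with equality for $j=n$. We build the rows one by one, allowing for the moment all positions $t\geq1$. Before step $j$, let $c(t)=1-\sum_{i<j}q_{it}$ be the free capacity of position~$t$. We maintain the following invariant: $c$ is nonnegative and nondecreasing, and there is an integer $b\geq1$ such that
\[
c(t)=1\quad(t>b)\qquad\text{and}\qquad\sum_{t<b}c(t)(t-x_j)\leq0.
\]
For $j=1$ it holds with $b=1$.

In step $j$, increase $b$ by one as long as $\sum_{t\leq b}c(t)(t-x_j)\leq0$. This preserves the invariant and eventually stops. Then $c(b)(b-x_j)>0$, so $c(b)>0$ and $b>x_j$. Define $a(t)=c(t)$ for $t<b$, $a(b)=\eta c(b)$, and $a(t)=0$ for $t>b$, where $\eta\in[0,1)$ is chosen so that $\sum_ta(t)(t-x_j)=0$.

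Suppose that $a=0$. Then the positions $1,\dots,b-1$ are full, and the load of position $b$ is the integer $j-b$. As $c(b)>0$, this load is~0. Thus $b=j$ and $x_1+\dots+x_{j-1}=j(j-1)/2$. Now~(\ref{eperm}) gives $x_j\geq j=b$, a contradiction. We can therefore set $q_{jt}=\theta a(t)$, where $\theta=1/\sum_ta(t)$. This row is admissible and has mean~$x_j$. Let $c'$ be the new free capacity. There are two cases.
\begin{enumerate}
\item $\theta\leq1$. Then $c'(t)=(1-\theta)c(t)$ for $t<b$, and $c'(b)=(1-\theta\eta)c(b)$.
\item $\theta>1$. Then the first $j$ rows put load at least~1 on each position $t<b$, and no load on the positions $t>b$. Their total load $L(t)$ on the first $t$ positions thus satisfies $L(t)\geq\min\{t,j\}$. Hence
\[
x_1+\dots+x_j=\sum_{t\geq0}(j-L(t))\leq j(j+1)/2.
\]
By~(\ref{eperm}) equality holds, so $L(t)=\min\{t,j\}$ for all~$t$. This means that $c'$ is~0 up to position $j$ and~1 afterwards, and that $j\geq b-1$.
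\end{enumerate}
In both cases $c'$ is nonnegative and nondecreasing, and it equals~1 for $t>b$. On the positions $t<b$ it is a nonnegative multiple of~$c$. Since $x_{j+1}\geq x_j$, the invariant holds for the next step.

After step $n$, the loads are at most~1, their sum is~$n$, and their first moment is $\sum_jx_j=n(n+1)/2$. This is possible only if the positions $1,\dots,n$ have load~1 and all the others have load~0.
\end{proof}

\begin{thm}\label{tunit}
For each $\alpha\in(0,1)$, $\MC~1||\sum C_j$ is approximable within $1+\alpha$.
\end{thm}
\begin{proof}
Solve~(\ref{erel}), and then the assignment problem in which placing job $j$ in position $t$ costs $\bar w_j[t-2\alpha x_j]^+$. By Lemmas~\ref{ladm} and~\ref{lmat}, some fractional assignment costs at most $(1-\alpha)^2\sum_j\bar w_jx_j$. The assignment polytope is integral, so the schedule found satisfies the same bound. Lemma~\ref{ltard} with $\lambda=2\alpha$ and $\mu=(1-\alpha)^2$ gives the ratio $2\alpha+(1-\alpha)=1+\alpha$.
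\end{proof}

For every $\alpha$, the value $1+\alpha$ is exactly the integrality gap of~(\ref{erel}) for this problem. To see this, take $n$ equally likely scenarios, where the $j$th one gives weight~1 to job $j$ and weight~0 to the other jobs. The point with all coordinates $(n+1)/2$ shows that $z^*\leq(n+1)/2$. The cost of any schedule is uniformly distributed on~$[n]$, so $OPT\geq(1+\alpha)n/2$.

\section{Conclusions and open problems}

Whenever the deterministic total weighted flow time problem is polynomially solvable, its CVaR version has an approximation ratio below $\min\{\frac1{1-\alpha},2\}$ at each fixed level $\alpha\in(0,1)$. For $1||\sum C_j$ the ratio $1+\alpha$ matches the integrality gap of the relaxation, and it is asymptotically optimal for $\alpha\to0$ and $\alpha\to1$ unless P${}={}$NP.

We do not know whether $1+\alpha$ can be reached with arbitrary weights, or for $prec^*$. Nor have we determined the approximation threshold at any single value of~$\alpha$. By the example above, a ratio below $1+\alpha$ would require a lower bound on $OPT$ stronger than~(\ref{erel}).

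\end{document}
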